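# Sketching Algorithms for Low-Rank Matrix Approximation with the Optimal Leading Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how accurately an $m\times n$ matrix can be approximated from a random linear sketch with $d\ll mn$ entries. We construct a rank-$r$ approximation whose expected squared Frobenius error is within a factor $(1-r(m+n)/d-o(1))^{-1}$ of the best possible. One sketch serves every rank, and the method can select the rank itself. At equal sketch size, this result removes one of the two factors in the error bound of Tropp, Yurtsever, Udell, and Cevher. For square matrices, it is better than anything attainable from their two-sided sketch. We also prove that every linear sketch has error factor at least $1+r(m+n)/d-o(1)$. Thus the sketch size needed for factor $1+\varepsilon$ lies asymptotically between $r(m+n)/\varepsilon$ and $r(m+n)(1+1/\varepsilon)$.

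## 1. Motivation

A linear sketch summarizes a matrix that is seen only once or that arrives as a stream of updates. We ask how much accuracy a sketch of a given size can provide. The scalar field $\mathbb F$ may be $\mathbb R$ or $\mathbb C$.

### 1.1. Low-Rank Approximation from a Sketch

Let $A\in\mathbb F^{m\times n}$, and let $\tau_{r+1}^2(A)$ be the squared Frobenius error of a best rank-$r$ approximation. A *sketch of size $d$* is the image of $A$ under a random linear map $\mathcal L:\mathbb F^{m\times n}\to\mathbb F^d$ whose law does not depend on $A$. A reconstruction method computes $\hat A$ from $\mathcal L$ and $\mathcal L(A)$. It has *error factor* $F$ at rank $r$ if
$$
\mathbb E\|A-\hat A\|_{\rm F}^2\le F\cdot\tau_{r+1}^2(A)\qquad\text{for every }A. \tag{1.1}
$$

### 1.2. The Two-Sided Sketch

Tropp et al. [TYUC17] work with the sketch $(A\Omega,\Psi A)$, where $\Omega\in\mathbb F^{n\times k}$ and $\Psi\in\mathbb F^{\ell\times m}$ are Gaussian. Its size is $d=km+\ell n$. Put $\alpha=1$ over $\mathbb R$ and $\alpha=0$ over $\mathbb C$, and let $f(a,b)=a/(b-a-\alpha)$. Their main result [TYUC17, Thm. 4.3] states that, for $\ell>k+\alpha$,
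$$
\mathbb E\|A-\hat A\|_{\rm F}^2\le(1+f(k,\ell))\cdot\min_{\varrho<k-\alpha}(1+f(\varrho,k))\,\tau_{\varrho+1}^2(A). \tag{1.2}
$$
The minimum is the bound for the two-pass randomized SVD [HMT11]. The factor in front is the cost of working in one pass.

### 1.3. Overview of the Algorithm

We use a Gaussian map that acts on all $mn$ entries at once. From the sketch and a current approximation, we build a matrix that is nearly equal to $A$ plus white noise. We shrink its singular values and repeat. For each $\delta>0$, once $d/(mn)$ is small enough, Theorem 4.1 gives
$$
\mathbb E\|A-\hat A\|_{\rm F}^2\le\min_{\varrho}\ \frac{\tau_{\varrho+1}^2(A)}{1-\delta-\varrho(m+n)/d}, \tag{1.3}
$$
where $\varrho\ge1$ ranges over the ranks that make the denominator positive.

When $d=km+\ell n$ and $\ell\ge k$, we have $\varrho(m+n)/d\le\varrho/k$. Up to $\delta$, therefore, (1.3) is at least as strong as (1.2) with the factor $1+f(k,\ell)$ deleted.

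### 1.4. Our Contributions

We prove (1.3), along with a version whose output has a prescribed rank (Theorem 4.1). We also show that the bound is asymptotically exact for our sketch and that no linear sketch has a better leading constant (Theorem 5.1).

The table displays the situation for $m=n$, in the limit $d/n^2\to0$ with $\kappa=2rn/d$ fixed.

| Sketch and reconstruction | Error factor | At $d=6rn$ | Size for factor $1+\varepsilon$ |
|---|---|---|---|
| Two-sided sketch, any reconstruction | $\ge(1-\kappa)^{-2}$ | $\ge 9/4$ | $\ge 4rn/\varepsilon$ |
| **This paper** | $(1-\kappa)^{-1}$ | $3/2$ | $2rn/\varepsilon+2rn$ |
| Any linear sketch, any reconstruction | $\ge1+\kappa$ | $\ge4/3$ | $\ge2rn/\varepsilon$ |

By comparison, (1.2) gives the factor $4$ over $\mathbb C$ with $(k,\ell)=(2r,4r)$. For small $\varepsilon$, it requires a sketch of size about $4rn/\varepsilon^2$.

### 1.5. Limitations

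Our results concern the size of the sketch. The sketching map is dense: it involves $dmn$ random numbers, which we do not count, and updating one entry of $A$ costs $O(d)$ operations. The two-sided sketch is much cheaper to apply. Our dimension requirements are explicit in $\delta$ but far from practical.

One of our two initializations is not a polynomial-time procedure. It can be avoided at the price of an exponentially small additive error or $O(r(m+n))$ more measurements. We leave open the gap between $1+\kappa$ and $(1-\kappa)^{-1}$.

### 1.6. Overview of Related Work

**1.6.1. Sketching Algorithms.** Two-sided sketches go back to [WLRT08, CW09]. The sharpest analysis we know is by Epperly and Webber [EW26, Thm. 4.2]. They refine (1.2) by factors that tend to one when $k$ and $\ell$ are small compared with the rank of $A$. They also prove that the refinement is optimal for the reconstruction formula of [TYUC17].

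Boutsidis et al. [BWZ16] achieve size $O(r(m+n)/\varepsilon)+\operatorname{poly}(r/\varepsilon)$, and Clarkson and Woodruff [CW09] prove a streaming lower bound of order $r(m+n)/\varepsilon$. Neither work identifies the constant.

**1.6.2. Matrix Recovery.** Dense Gaussian measurements are standard in low-rank recovery [RFP10, CP11]. Our iteration is a form of approximate message passing (AMP). The principle that denoising risk governs recovery error, through a factor shaped like the one in (1.3), comes from that literature [DMM11, DGM13].

The closest work is by Romanov and Gavish [RG18]. They combine AMP with singular value shrinkage and report recovery of low-rank matrices near the dimension-counting limit. Berthier et al. [BMN20] prove asymptotic state evolution for nonseparable denoisers. The new feature here is a relative-error guarantee with the sharp constant that holds uniformly over all input matrices. Further attributions accompany the arguments.

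## 2. Background

### 2.1. Notation and Conventions

The norm $\|\cdot\|$ is spectral for matrices and Euclidean for vectors. We write $[\![M]\!]_r$ for a best rank-$r$ approximation, and "rank $r$" means rank at most $r$. When a sketching matrix acts on an $m\times n$ matrix, the latter is treated as a vector with $mn$ entries. Set
$$
\nu=m+n,\qquad N=mn,\qquad\theta=d/N,\qquad\varphi=\sqrt{mn}/\nu\le\tfrac12 .
$$
The letters $c,C$ denote positive universal constants that may change between occurrences. We put $f(a,b)=\infty$ when $b\le a+\alpha$.

### 2.2. Standard Normal Matrices

A standard normal matrix has independent centered Gaussian entries with $\mathbb E|g|^2=1$. In the complex case they are circularly symmetric. Let $\beta=\dim_{\mathbb R}\mathbb F$.

## 3. Sketching the Input Matrix

Fix a sketch size $d>\nu$ and a tolerance $\delta\in(0,1/2]$. Define
$$
s=\lfloor\delta d/16\rfloor,\qquad p=d-2s,\qquad t=\lceil\nu^{1/5}\rceil .
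$$
Draw independent standard normal matrices $G\in\mathbb F^{p\times N}$ and $H,J\in\mathbb F^{s\times N}$. The sketch is
$$
\mathcal L(A)=(GA,\ HA,\ JA)\in\mathbb F^d. \tag{3.1}
$$
The first part carries most of the information. The second estimates a few inner products, and the third chooses among candidate approximations. Call an integer $r\ge1$ *eligible* if $r\nu<(1-\delta)d$. We assume that an eligible rank exists.

## 4. Low-Rank Approximation from the Sketch

### 4.1. The Main Algorithm

Let $X=\sum_iy_iu_iv_i^*$ be an SVD with $y_1\ge y_2\ge\cdots$. For $\lambda>0$, define
$$
\mathcal S_r(X;\lambda)=\sum_{i\le r:\ y_i^2>(2+\varphi^2)\lambda^2}\Big(y_i-\frac{\lambda^2}{y_i}\Big)u_iv_i^* .
$$

**Algorithm 1 (Refinement).** The inputs are an eligible rank $r$ and a rank-$r$ matrix $A_0$. Write $e_j=A-A_j$. For $j=0,\dots,t-1$:

1. Compute $Ge_j$ and $He_j$ from the sketch.
2. Apply Gram–Schmidt to $Ge_0,\dots,Ge_j$, skipping dependent vectors, to obtain a matrix $Q_G$ with orthonormal columns. Obtain $Q_H$ from $He_0,\dots,He_j$ in the same way. If $He_j=0$ or the two bases differ in size, return $A_j$.
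3. Form
$$
\mathbf c=s^{-1/2}Q_H^*He_j,\qquad X=A_j+p^{-1/2}G^*Q_G\,\mathbf c,\qquad\lambda=\|\mathbf c\|\sqrt{\nu/p}.
$$
4. Set $A_{j+1}=\mathcal S_r(X;\lambda)$.

Return $A_t$.

### 4.2. Intuition

Step 3 is designed so that $X-A$ resembles white noise with entrywise variance $\|e_j\|_{\rm F}^2/p$, even though $A_j$ depends on $G$. Shrinkage pays this variance once for each of the roughly $r\nu$ degrees of freedom in a rank-$r$ matrix. We therefore expect
$$
\|e_{j+1}\|_{\rm F}^2\lessapprox\tau_{r+1}^2(A)+\frac{r\nu}{p}\|e_j\|_{\rm F}^2 .
$$
The fixed point of this recursion gives (1.3). Appendix A makes the argument rigorous.

*Remark (Prior Work).* The rule $y\mapsto y-\lambda^2/y$ is of Efron–Morris type [EM72]. See [GD17] for optimal shrinkage at fixed rank. The orthogonalization in Step 2 replaces the Onsager correction of AMP.

### 4.3. Initialization, Selection, and Costs

To *select* from a list of matrices means to return a member $B$ that minimizes $\|JA-JB\|$.

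**The direct method.** Take any rank-$r$ matrix $A_0$ that is independent of $(G,H,J)$, such as $A_0=0$. Let $\hat A_r^{\rm dir}$ be selected from $A_0$ and the output of Algorithm 1. The arithmetic cost is $O(t\,d\,mn)$.

**The self-starting method.** Put $\Lambda=N^{13/\delta}$, and compute
$$
\tilde A_r\in\operatorname*{arg\,min}_{\operatorname{rank}B\le r}\|GA-GB\|,\qquad\eta=s^{-1/2}\|HA-H\tilde A_r\| . \tag{4.1}
$$
If $\eta=0$, the only candidate is $\tilde A_r$. Otherwise, let $h$ be the least integer power of two with $h\ge\Lambda^{10}\eta$. Draw an independent uniform vector $\xi\in[0,1)^{\beta N}$, and define
$$
\operatorname{round}_h(B)=h(\lfloor B/h+\xi\rfloor-\xi),
$$
acting on each real coordinate. Run Algorithm 1 from $A_0=[\![\operatorname{round}_h(\tilde A_r)]\!]_r$. The *candidates of rank $r$* are its output and $\tilde A_r$.

Let $\hat A_r$ be selected from the candidates of rank $r$. Let $\hat A$ be selected from the candidates of all eligible ranks. The minimization in (4.1) is the only step for which we do not give an efficient algorithm.

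*Remark (Prior Work).* With high probability, rounding erases the dependence of the starting point on the sketch. Saks and Zhou [SZ99] used this device to recycle randomness.

### 4.4. A Bound for the Frobenius-Norm Error

**Theorem 4.1 (Low-Rank Approximation: Frobenius Error).** *There is a universal constant $c_0>0$ with the following property. Assume that*
$$
d\le c_0\,\delta^{8}\,mn\qquad\text{and}\qquad m+n\ge c_0^{-1}\delta^{-25}. \tag{4.2}
$$
*Then the following statements hold for every $A\in\mathbb F^{m\times n}$.*

*(a) For each eligible $r$, the rank-$r$ matrix $\hat A_r$ satisfies*
$$
\mathbb E\|A-\hat A_r\|_{\rm F}^2\le\frac{\tau_{r+1}^2(A)}{1-\delta-r(m+n)/d}. \tag{4.3}
$$

*(b) The matrix $\hat A$ has rank less than $d/(m+n)$ and satisfies (1.3).*

*(c) The rank-$r$ matrix $\hat A_r^{\rm dir}$ satisfies (4.3) with the additional term $e^{-\delta t/2}\,\mathbb E\|A-A_0\|_{\rm F}^2$ on the right.*

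The proof occupies Appendix A. Like (1.2), part (b) adapts to spectral decay without being told about it. It also reaches further into the spectrum. For $m=n$ and $\ell=2k$, the index $\varrho$ runs almost to $3k/2$, whereas (1.2) stops at $k$.

## 5. How Small Can the Sketch Be?

### 5.1. Lower Bounds for the Error

The next result permits any randomized reconstruction, with output of any rank.

**Theorem 5.1 (Lower Bounds).** *Let $1\le r<\min\{m,n\}$ and $1\le d<mn$, and put $D=r(m+n-r)$. Suppose that a sketch of size $d$ admits a reconstruction with error factor $F$ at rank $r$.*

*(a) For any distribution of the sketching map, $F\ge(1-\theta)(1+D/d)$.*

*(b) For the Gaussian map (3.1), $F\ge(1-\theta)(1+f(D,d))$.*

*(c) For a two-sided sketch with $d=km+\ell n$ and any distribution of $(\Omega,\Psi)$,*
$$
F\ge(1-\theta)(1+f(r,k))(1+f(r,\ell)).
$$

The proof is in Appendix B. Part (b) shows that (4.3) is asymptotically exact at every ratio $r\nu/d<1$.

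Part (c) is included only for comparison; see also [EW26, Thm. 4.2(b)]. When $m=n$, concavity of $k\mapsto\log(1-r/k)$ turns it into the first row of the table in Section 1.4. Hence a change of sketch is necessary to obtain (1.3).

### 5.2. Theoretical Guidance on the Sketch Size

**Corollary 5.2 (Optimal Sketch Size).** *Let $d_\star$ be the least size of a linear sketch that admits error factor $1+\varepsilon$ at rank $r\ge1$. For fixed $\varepsilon>0$, as $r/\min\{m,n\}\to0$,*
$$
\frac1\varepsilon-o(1)\ \le\ \frac{d_\star}{r(m+n)}\ \le\ \frac1\varepsilon+1+o(1).
$$

*Proof.* Fix a small $\delta>0$, and take $d=\lceil r\nu/(\varepsilon/(1+\varepsilon)-\delta)\rceil$. Then $\theta\to0$ and $\nu\to\infty$, so Theorem 4.1(a) eventually applies. Let $\delta\downarrow0$ to get the upper bound. In particular, $d_\star/N\to0$. Since $D/(r\nu)\to1$, Theorem 5.1(a) gives the lower bound. ∎

The same leading term is achievable in polynomial time. Add an independent two-sided sketch with $k=r+2$ and $\ell=r+4$, and let $A_0$ be the rank-$r$ truncation of the approximation in (1.2). By (A.2) below, $\mathbb E\|A-A_0\|_{\rm F}^2\le Cr^2\tau_{r+1}^2(A)$. The extra term in Theorem 4.1(c) is then $o(1)\,\tau_{r+1}^2(A)$, and the sketch grows by at most $(r+4)\nu$ entries.

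## Appendix A. Analysis of the Low-Rank Approximation

Fix $A$ and an eligible $r$. Write $\tau=\tau_{r+1}(A)$ and $\kappa=r\nu/d$. We choose $c_0$ last, small in terms of all other constants. By (4.2), $\nu$ is large, $s\ge\delta d/32\ge t$, and
$$
\gamma_\star:=\theta^{1/4}+\delta^{-1/2}\nu^{-1/10}\le2c_0^{1/10}\delta^2 . \tag{A.1}
$$

### A.1. Facts from the Literature

We use the following published results.

- **Norms** ([DS01] over $\mathbb R$; [HT03] over $\mathbb C$). With probability at least $0.99$, an $a\times b$ standard normal matrix has norm at most $\sqrt a+\sqrt b+C(a+b)^{1/4}$.
- **Quadratic forms** [Ver18, Ch. 6]. Let $g$ have at most $\nu$ independent centered Gaussian coordinates, each of variance at most $1/\nu$. For a fixed Hermitian $R$ and $0<u\le1$, the form $g^*Rg$ deviates from its mean by more than $u\|R\|$ with probability at most $2e^{-c\nu u^2}$.
- **Isoperimetry** [Led01]. Suppose that a Gaussian vector with independent coordinates of variance at most $1/\nu$ lies in a given set with probability at least $1/2$. Then its distance to the set exceeds $u$ with probability at most $e^{-\nu u^2/2}$.
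- **Sign patterns** [War68, PR93]. A family of $L\ge v$ real polynomials of degree at most two in $v$ variables takes at most $(16eL/v)^v$ sign patterns in $\{-1,0,1\}^L$.
- **Truncation** [TYUC17, Prop. 6.1]. For every matrix $B$,
$$
\|A-[\![B]\!]_r\|_{\rm F}\le\tau+2\|A-B\|_{\rm F}. \tag{A.2}
$$

### A.2. Regular Noise

The noise in Algorithm 1 is not exactly Gaussian, so we isolate a deterministic property that survives perturbations. In this subsection and the next, we use orthonormal bases in which $A$ is diagonal with nonincreasing nonnegative entries.

Let $K=\lceil d/(\nu\sqrt\theta)\rceil$. Since $1\le r\le d/\nu\le\theta\min\{m,n\}$,
$$
2r\le K\le2\sqrt\theta\min\{m,n\},\qquad\sigma_{K+1}^2(A)\le\frac{\tau^2}{K-r}\le2\sqrt\theta\,\frac{\nu\tau^2}{d}. \tag{A.3}
$$
Put $\mu_1=m/\nu$, $\mu_2=n/\nu$, and $\omega=\sqrt{\mu_1}+\sqrt{\mu_2}$. Then $\mu_1\mu_2=\varphi^2$ and $\omega^2=1+2\varphi$. The function
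$$
\Phi(z)=z+1+\varphi^2/z
$$
increases for $z\ge3/4$. Let $y_0=\Phi(3/4)^{1/2}$. We have $y_0^2-\omega^2=\frac43(\frac34-\varphi)^2\ge\frac1{12}$, so $y_0\ge\omega+\frac1{36}$. For $y\ge y_0$, define $z(y)\ge3/4$ and $\psi(y)\le1/3$ by
$$
\Phi(z(y))=y^2,\qquad\psi(y)=\varphi^2/z(y).
$$

Partition $Z\in\mathbb F^{m\times n}$ into blocks $Z_{ij}$, where $Z_{11}$ is $K\times K$. Define the $2K\times2K$ Hermitian matrix
$$
\Gamma_Z(y)=\begin{bmatrix}0&Z_{12}\\Z_{21}^*&0\end{bmatrix}
\left(I-\frac1y\begin{bmatrix}0&Z_{22}\\Z_{22}^*&0\end{bmatrix}\right)^{-1}
\begin{bmatrix}0&Z_{21}\\Z_{12}^*&0\end{bmatrix}.
$$
For $0<\gamma\le1/100$, call $Z$ *$\gamma$-regular* if $\|Z\|\le\omega+\gamma$, $\|Z_{11}\|\le\gamma$, and
$$
\big\|\Gamma_Z(y)-\operatorname{diag}\big((\mu_2+\psi(y))I,\ (\mu_1+\psi(y))I\big)\big\|\le\gamma\quad\text{for all }y\ge y_0 .
$$
On the set where $\|Z\|\le\omega+1/50$ and $y\ge y_0$, the inverse above is bounded by a universal constant. Thus $\Gamma_Z(y)$ is $C$-Lipschitz there, both in $Z$ and in $1/y$. For small $\gamma$, we obtain the stability property
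$$
Z\text{ is $\gamma$-regular and }\|Z'-Z\|\le\gamma\quad\Longrightarrow\quad Z'\text{ is $C\gamma$-regular}. \tag{A.4}
$$

**Lemma A.1.** *Let $g_1,\dots,g_t$ be independent $m\times n$ standard normal matrices. Except with probability $e^{-t}/2$, the matrix $Z(\mathbf a)=\nu^{-1/2}\sum_ia_ig_i$ is $C\gamma_\star$-regular for every unit vector $\mathbf a\in\mathbb F^t$.*

*Proof.* We first show that $Z=Z(\mathbf a)$, for a fixed $\mathbf a$, is $C\gamma_\star$-regular with probability at least $1/2$. The two norm conditions hold with probability at least $0.98$, by the norm bound and (A.3).

Whenever we condition on a submatrix of $Z$, we restrict to the event that its norm is at most $\omega+1/100$. This event follows from the norm condition on $Z$. The resolvents below are then bounded and $C$-Lipschitz in $1/y$. It therefore suffices to control their quadratic forms at $\nu$ equally spaced values of $1/y\in[0,1/y_0]$.

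*Step 1: Reduction to a trace.* Put $Y=Z_{22}$ and
$$
\hat\psi(y)=\frac1\nu\sum_j\frac{\sigma_j^2(Y)}{y^2-\sigma_j^2(Y)}.
$$
Given $Y$, the mean of $\Gamma_Z(y)$ is $\operatorname{diag}((\mu_2+\hat\psi)I,(\mu_1+\hat\psi)I)-(K/\nu)I$. Apply the quadratic form bound with $u=C\sqrt{(K+\log\nu)/\nu}$ on a $1/4$-net of the unit sphere of $\mathbb F^{2K}$ having at most $9^{4K}$ points. Outside a further event of probability $0.1$, the matrix $\Gamma_Z(y)$ is within $C\gamma_\star$ of its conditional mean for all $y\ge y_0$.

*Step 2: Identification of the trace.* This is the usual derivation of the Marchenko–Pastur equation. Let $\zeta_i^*$ be row $i$ of $Y$, let $Y_i$ be $Y$ with that row deleted, and let $\rho_i=[y^2(y^2I-YY^*)^{-1}]_{ii}\le C$. The Schur complement formula gives
$$
y^2(\rho_i-1)=\rho_i\cdot\zeta_i^*\,y^2(y^2I-Y_i^*Y_i)^{-1}\zeta_i .
$$
By interlacing, deleting the row changes the trace of $y^2(y^2I-Y^*Y)^{-1}$ by at most $C$. Condition on $Y_i$, apply the quadratic form bound, and take a union bound over $i$ and the grid. Outside a further event of probability $0.1$, all these quadratic forms equal $\mu_2+\hat\psi+O(\gamma_\star)$. Sum over $i$ and divide by $\nu$:
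$$
y^2\hat\psi=(\mu_1+\hat\psi)(\mu_2+\hat\psi)+O(\gamma_\star).
$$
Equivalently, $(\hat\psi-\psi)(\hat\psi-z)=O(\gamma_\star)$. The roots satisfy $z-\psi\ge5/12$. Both $\hat\psi$ and $\psi$ are continuous and vanish as $y\to\infty$. Hence $|\hat\psi-\psi|\le C\gamma_\star$ for all $y\ge y_0$, which proves the claim for fixed $\mathbf a$.

*Step 3: Uniformity.* By isoperimetry, $Z(\mathbf a)$ is within $\nu^{-1/4}$ of a $C\gamma_\star$-regular matrix, except with probability $e^{-\sqrt\nu/2}$. Take a union bound over the coordinate vectors and a $\nu^{-1}$-net of the unit sphere with at most $(3\nu)^{2t}$ points. The total failure probability is below $e^{-t}/2$.

On the remaining event, $\|g_i\|\le2\sqrt\nu$ for each $i$. Moving $\mathbf a$ to the net thus changes $Z(\mathbf a)$ by at most $2\sqrt t/\nu$ in norm. Apply (A.4). ∎

### A.3. The Error in the Shrinkage Step

The next lemma is deterministic. Its first step is a uniform version of the outlier formula of [BGN12].

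**Lemma A.2.** *Suppose that $Z$ is $\gamma$-regular and $\sigma_{K+1}(A)\le\gamma\lambda$, where $\gamma\le c$. Then*
$$
\|A-\mathcal S_r(A+\lambda Z;\lambda)\|_{\rm F}^2\le(1+C\sqrt\gamma)\,(\tau^2+r\lambda^2).
$$

*Proof.* Rescale so that $\lambda=1$. Let $X=A+Z=\sum_iy_iu_iv_i^*$ and $B=\mathcal S_r(X;1)$. Let $M$ be the leading $K\times K$ block of $X$, padded with zeros where needed, and put $W=X-M$.

Then $\|A-M\|\le\gamma$ and $W=Z+(A-M)$. By (A.4), after multiplying $\gamma$ by a constant, we may assume that $W$ is $\gamma$-regular. Note that $W_{11}=0$. Write $x_i=\sigma_i(M)$.

*Step 1: Singular values.* We claim that, for any $M'$ supported on the leading block, any $i\le K$, and any $y\ge y_0$,
$$
\sigma_i^2(M')>z(y)+3\gamma\ \Longrightarrow\ \sigma_i(M'+W)>y\ \Longrightarrow\ \sigma_i^2(M')>z(y)-3\gamma. \tag{A.5}
$$
The number of singular values of a matrix $T$ above $y$ equals the number of negative eigenvalues of $\begin{bmatrix}yI&-T\\-T^*&yI\end{bmatrix}$. For $T=M'+W$, the principal block associated with $W_{22}$ is positive definite. Take its Schur complement and multiply by $y$. The count equals the number of negative eigenvalues of
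$$
\begin{bmatrix}y^2I&-yM'\\-yM'^*&y^2I\end{bmatrix}-\Gamma_W(y).
$$
Since $y^2=z+1+\psi$, regularity places this matrix, in the semidefinite order, between the two matrices
$$
\begin{bmatrix}(z+\mu_1\pm\gamma)I&-yM'\\-yM'^*&(z+\mu_2\pm\gamma)I\end{bmatrix}.
$$
Each has one negative eigenvalue for every $i$ with $y^2\sigma_i^2(M')>(z+\mu_1\pm\gamma)(z+\mu_2\pm\gamma)$. Now $(z+\mu_1)(z+\mu_2)=y^2z$ and $2z+1\le2y^2$. The thresholds for $\sigma_i^2(M')$ therefore lie within $3\gamma$ of $z$, which proves (A.5).

Let $r'\le r$ be the number of terms retained in $B$. The cutoff in $\mathcal S_r$ is $\Phi(1)$. For $i\le r'$, put $z_i=z(y_i)>1$ and $\psi_i=\psi(y_i)$. From (A.5),
$$
|x_i^2-z_i|\le3\gamma\quad(i\le r'),\qquad x_i^2\le1+3\gamma\quad(r'<i\le r). \tag{A.6}
$$

*Step 2: Correlation with the noise.* Let $b_i=y_i\operatorname{Re}(u_i^*Wv_i)$ and $\epsilon=\sqrt\gamma\le1/10$. For $i\le r'$, we have $z_i/(1+\epsilon)^2>3/4$. Apply (A.5) with $M'=M/(1+\epsilon)$, and use (A.6):
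$$
\begin{aligned}
\sigma_i^2(X+\epsilon W)&\le(1+\epsilon)^2\,\Phi\big(z_i/(1+\epsilon)^2+6\gamma\big)\\
&\le z_i+(1+\epsilon)^2+(1+\epsilon)^4\psi_i+8\gamma\\
&\le y_i^2+2\epsilon(1+2\psi_i)+C\gamma .
\end{aligned}
$$
On the other hand, for each $j\le r'$,
$$
\sum_{i\le j}\sigma_i^2(X+\epsilon W)\ge\sum_{i\le j}|u_i^*(X+\epsilon W)v_i|^2\ge\sum_{i\le j}(y_i^2+2\epsilon b_i).
$$
Hence $\sum_{i\le j}b_i\le\sum_{i\le j}(1+2\psi_i+C\sqrt\gamma)$. The weights $a_i=1-y_i^{-2}\in[0,1]$ are nonincreasing, so summation by parts yields
$$
\sum_{i\le r'}a_ib_i\le\sum_{i\le r'}a_i(1+2\psi_i)+Cr\sqrt\gamma. \tag{A.7}
$$

*Step 3: Approximation of $M$.* Because $B=\sum_{i\le r'}a_iy_iu_iv_i^*$ and $M=X-W$,
$$
2\operatorname{Re}\langle M,B\rangle-\|B\|_{\rm F}^2=\sum_{i\le r'}\big[(2a_i-a_i^2)y_i^2-2a_ib_i\big].
$$
The relations $y_i^2=z_i+1+\psi_i$ and $z_i\psi_i=\varphi^2$ give the identity
$$
(2a_i-a_i^2)y_i^2-2a_i(1+2\psi_i)=z_i-1+\frac{1-3\varphi^2+\psi_i(1-3\psi_i)}{y_i^2}.
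$$
The fraction is nonnegative, since $\varphi^2\le1/4$ and $\psi_i\le1/3$. Combine these displays with (A.6) and (A.7):
$$
2\operatorname{Re}\langle M,B\rangle-\|B\|_{\rm F}^2\ge\sum_{i\le r}x_i^2-r(1+C\sqrt\gamma). \tag{A.8}
$$

*Step 4: Approximation of $A$.* By the Eckart–Young theorem,
$$
\sum_{i\le r}x_i^2\ge2\operatorname{Re}\langle M,[\![A]\!]_r\rangle-\|[\![A]\!]_r\|_{\rm F}^2 .
$$
Insert this inequality into (A.8) and expand $\|A-B\|_{\rm F}^2$ to obtain
$$
\|A-B\|_{\rm F}^2\le\tau^2+r(1+C\sqrt\gamma)+2\operatorname{Re}\langle A-M,\ [\![A]\!]_r-B\rangle .
$$
The matrix $[\![A]\!]_r-B$ has rank $2r$ and Frobenius norm at most $\tau+\|A-B\|_{\rm F}\le2\|A-B\|_{\rm F}$. The last term is thus at most
$$
4\gamma\sqrt{2r}\,\|A-B\|_{\rm F}\le\gamma\|A-B\|_{\rm F}^2+8\gamma r.
$$
Rearrange to finish. ∎

### A.4. Reusing the Sketch

We use the Gaussian conditioning technique of [Bol14, BM11]. A related finite-sample decomposition appears in [LW22].

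**Lemma A.3.** *Let $q_1,\dots,q_t\in\mathbb F^N$ be orthonormal random vectors, and let $w_1,\dots,w_t$ arise from $Gq_1,\dots,Gq_t$ by Gram–Schmidt. Assume that each $q_j$ is measurable with respect to*
$$
\mathcal F_{j-1}=\sigma(Gq_i,\ G^*w_i,\ Hq_i:\ i<j).
$$
*Let $P_j$ be the orthogonal projector onto $\operatorname{span}(q_1,\dots,q_j)$. Then $Hq_1,\dots,Hq_t$ are independent standard normal vectors. Moreover, on an enlarged probability space,*
$$
G^*w_j=\chi_jq_j+g_j-P_jg_j ,
$$
*where $g_1,\dots,g_t$ are independent standard normal vectors. The variables $\chi_j$ and $\|P_jg_j\|$ are distributed as norms of standard normal vectors in $\mathbb F^{p-j+1}$ and $\mathbb F^j$, respectively.*

*Proof.* Let $\Pi_j$ project onto $\operatorname{span}(w_1,\dots,w_j)$, and put $G_j=(I-\Pi_j)G$. Note that $G_jP_j=0$. We prove by induction that, given $\mathcal F_j$, the maps
$$
G_j:\ker P_j\to\ker\Pi_j\qquad\text{and}\qquad H:\ker P_j\to\mathbb F^s
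$$
are independent and standard normal. The case $j=0$ is immediate.

Condition on $\mathcal F_{j-1}$, which fixes $q_j$ and $\Pi_{j-1}G$. Reveal the independent standard normal vectors $Hq_j$ and $G_{j-1}q_j=:\chi_jw_j$. This does not change the law of the restrictions of $H$ and $G_{j-1}$ to $\ker P_j$.

Next, reveal $g_j'=(I-P_j)G_{j-1}^*w_j$. By rotational invariance, it is standard normal on $\ker P_j$ and independent of the remaining rows $G_j$. We have now revealed exactly $\mathcal F_j$, so the induction is complete.

Finally, $G^*w_j=G_{j-1}^*w_j=\chi_jq_j+g_j'$. Set $g_j=g_j'+P_jg_j''$, where $g_j''$ is a fresh standard normal vector. Then $g_j$ is standard normal conditional on the past. ∎

**Proposition A.4.** *Fix a rank-$r$ matrix $A_0$. Except with probability $e^{-t}$, the output $B$ of Algorithm 1 satisfies*
$$
\|A-B\|_{\rm F}^2\le\frac{(1+\delta/16)\,\tau^2}{1-\kappa-\delta/4}+e^{-3\delta t/4}\|A-A_0\|_{\rm F}^2 .
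$$

*Proof.* Consider the run in which the skipping decisions follow the true linear dependences among $e_0,e_1,\dots$. Let $q_1,q_2,\dots$ be the Gram–Schmidt vectors of these residuals. If fewer than $t$ arise, complete the list by a fixed measurable rule.

As long as the residuals lie in $\operatorname{span}(q_1,\dots,q_i)$, the algorithm uses only information in $\mathcal F_i$. Thus Lemma A.3 applies. It shows that $G$ and $H$ are almost surely injective on $\operatorname{span}(q_1,\dots,q_t)$. Hence this run is the actual run, and it stops early only if it has found $A$.

Let $R$ be the triangular factor, with positive diagonal, in the QR factorization of the standard normal matrix $[Hq_1,\dots,Hq_t]$. Its entries above the diagonal are standard normal, and $R_{ii}$ is the norm of a standard normal vector in $\mathbb F^{s-i+1}$. Gaussian tail bounds show that, except with probability $Ct^2e^{-ct^2}\le e^{-t}/2$,
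$$
|\chi_i-\sqrt p|\le t,\qquad\|P_ig_i\|\le t,\qquad|(R-\sqrt s\,I)_{ii'}|\le t\qquad\text{for all }i,i'. \tag{A.9}
$$
Work on the event where (A.9) and the conclusion of Lemma A.1 both hold.

At step $j$, write $e_j=\sum_i\mathbf c_i^\circ q_i$, and pad coefficient vectors with zeros to length $t$. The algorithm computes $\mathbf c=s^{-1/2}R\,\mathbf c^\circ$. Therefore
$$
\|\mathbf c-\mathbf c^\circ\|\le t^2s^{-1/2}\|\mathbf c^\circ\|\le C\gamma_\star\|e_j\|_{\rm F}. \tag{A.10}
$$
The columns of $Q_G$ are the vectors $w_i$. Lemma A.3 gives $X=A+\lambda Z(\mathbf c/\|\mathbf c\|)+E$, where
$$
E=\sum_i\Big(\frac{\chi_i}{\sqrt p}\mathbf c_i-\mathbf c_i^\circ\Big)q_i-\frac1{\sqrt p}\sum_i\mathbf c_iP_ig_i .
$$
By (A.9) and (A.10),
$$
\|E\|_{\rm F}\le Ct^2s^{-1/2}\|\mathbf c\|=Ct^2\sqrt{p/(s\nu)}\;\lambda\le C\gamma_\star\lambda .
$$
It follows from (A.4) that $(X-A)/\lambda$ is $C\gamma_\star$-regular. The uniformity in Lemma A.1 allows $\mathbf c$ to depend on the $g_i$.

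Since $A_j$ has rank $r$, we have $\|e_j\|_{\rm F}\ge\tau$. Hence $\lambda^2\ge\nu\tau^2/(2d)$, and (A.3) yields $\sigma_{K+1}(A)\le2\gamma_\star\lambda$. Lemma A.2 and (A.10) now give
$$
\|e_{j+1}\|_{\rm F}^2\le(1+C\sqrt{\gamma_\star})\Big(\tau^2+\frac{r\nu}p\|e_j\|_{\rm F}^2\Big).
$$
By (A.1), we may assume $C\sqrt{\gamma_\star}\le\delta/16$. Also $r\nu/p\le\kappa+\delta/7$, because $p\ge(1-\delta/8)d$. Thus
$$
\|e_{j+1}\|_{\rm F}^2\le(1+\delta/16)\tau^2+(\kappa+\delta/4)\|e_j\|_{\rm F}^2 .
$$
Iterate this inequality, noting that $\kappa+\delta/4\le1-3\delta/4$. ∎

### A.5. The Starting Point

We need only a crude bound for (4.1). Exact recovery at the dimension-counting limit is established in [RSB15], and sign patterns are used to count low-rank matrices in [SAJ04].

**Lemma A.5.** *The minimum in (4.1) is attained almost surely, and $\mathbb E\|A-\tilde A_r\|_{\rm F}^4\le\Lambda^4\tau^4$.*

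*Proof.* Fix $u>\tau$. Call a rank-$r$ matrix $B$ *admissible* if $\|G(A-B)\|\le u\|G\|_{\rm F}$. The admissible set is closed and contains $[\![A]\!]_r$. For $j\ge1$, let $\mathcal B_j$ be the set of rank-$r$ matrices with $2^ju\le\|A-B\|_{\rm F}\le2^{j+1}u$.

Factor $B$ as the product of an $m\times r$ matrix and an $r\times n$ matrix. Each real coordinate of $B-A$ is then a quadratic polynomial in $\beta r\nu$ real variables. Compare each coordinate with a grid of spacing $u/\sqrt{2N}$ that covers $[-2^{j+1}u,2^{j+1}u]$. Two members of $\mathcal B_j$ with the same sign pattern are within Frobenius distance $u$. So $\mathcal B_j$ contains a $u$-net with at most $(CN^{3/2}2^j)^{\beta r\nu}$ points.

If $\mathcal B_j$ has an admissible member, then some net point $B'$ satisfies
$$
\|G(A-B')\|\le2u\|G\|_{\rm F}\le2^{1-j}\|G\|_{\rm F}\|A-B'\|_{\rm F}.
$$
For a fixed unit vector $v$, the ratio $\|Gv\|^2/\|G\|_{\rm F}^2$ has the $\operatorname{Beta}(a,b)$ distribution with $a=\beta p/2$ and $a+b=aN$. The probability that it is at most $x$ does not exceed
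$$
x^a\,\frac{\Gamma(a+b)}{\Gamma(a+1)\Gamma(b)}\le(eNx)^a .
$$
Since $p-r\nu\ge\delta p/2$, a union bound shows that $\mathcal B_j$ has an admissible member with probability at most $(N^32^{-j\delta/2})^{\beta p}$. When $2^j\ge N^{12/\delta}$, this is at most $2^{-j\delta p/4}\le2^{-5j}$.

Consequently, the largest distance from $A$ to an admissible matrix has fourth moment at most
$$
\Big(16N^{48/\delta}+\sum_{j\ge1}2^{4(j+1)-5j}\Big)u^4\le\Lambda^4u^4 .
$$
The admissible set is therefore almost surely compact. So a minimizer exists, and it is admissible. Let $u\downarrow\tau$. ∎

### A.6. Selection

**Lemma A.6.** *Let $B_1,\dots,B_L$ be fixed matrices, with $L\le2d/\nu$. The selected matrix $B$ satisfies*
$$
\mathbb E\|A-B\|_{\rm F}^2\le(1+\delta/16)\min_i\|A-B_i\|_{\rm F}^2 .
$$

*Proof.* If some $B_i$ equals $A$, then $B=A$ almost surely. Otherwise, put $\zeta_i=\|J(A-B_i)\|^2/(s\|A-B_i\|_{\rm F}^2)$. The selected squared error is at most $(\max_i\zeta_i)(\max_i\zeta_i^{-1})$ times the least one.

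Each $\zeta_i$ has a gamma distribution with mean one and shape $\beta s/2$. Thus $\mathbb E(\zeta_i^{\pm1}-1)^2\le C/s$. Bound each maximum by $1+(\sum_i(\zeta_i^{\pm1}-1)^2)^{1/2}$, and apply Cauchy–Schwarz. The expected product is at most $(1+C\sqrt{L/s})^2$. Since $L/s\le64/(\delta\nu)$, the claim follows from (4.2). ∎

### A.7. Proof of Theorem 4.1

We will use the elementary bound
$$
\frac{(1+\delta/16)(1+3\delta/16)}{1-\kappa-\delta/4}\le\frac{1+3\delta/4}{1-\kappa-\delta/4}\le\frac1{1-\kappa-\delta}. \tag{A.11}
$$
Assumption (4.2) also ensures that $\delta t\ge40\log\Lambda$. Note that $\Lambda^{-1}\le\delta/16$.

*Part (c).* Condition on $A_0$, and apply Proposition A.4. On its exceptional event, compare with the candidate $A_0$. Then use Lemma A.6, (A.11), and the inequality $(1+\delta/16)(e^{-3\delta t/4}+e^{-t})\le e^{-\delta t/2}$.

*Parts (a) and (b).* Let $\Delta_r$ be the least squared error among the candidates of rank $r$. We claim that
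$$
\mathbb E\,\Delta_r\le\frac{(1+3\delta/16)\,\tau^2}{1-\kappa-\delta/4}. \tag{A.12}
$$
If $\tau=0$, the claim follows from Lemma A.5. Suppose that $\tau>0$.

Let $\mathcal H$ be the set of integer powers of two in $[\Lambda^{10}\tau/2,\ 4\Lambda^{13}\tau]$. This set is deterministic and has at most $\Lambda$ elements. For $h'\in\mathcal H$, define the ideal starting point
$$
A_0^{h'}=[\![\operatorname{round}_{h'}(A)]\!]_r .
$$
It is independent of $(G,H)$. By (A.2), $\|A-A_0^{h'}\|_{\rm F}\le\tau+2\sqrt{2N}h'\le\Lambda^{14}\tau$. Consider four events.

1. $\|A-\tilde A_r\|_{\rm F}\le\Lambda^3\tau$. By Lemma A.5 and Markov's inequality, this fails with probability at most $\Lambda^{-8}$.
2. $\frac12\le\eta/\|A-\tilde A_r\|_{\rm F}\le2$. Since $\tilde A_r$ is independent of $H$, this fails with probability at most $2e^{-cs}\le e^{-t}$.
3. $\operatorname{round}_h(\tilde A_r)=\operatorname{round}_h(A)$. Given $(G,H)$, a random shift separates two coordinates with probability at most their distance divided by $h$. On event 2, the failure probability is thus at most $\sqrt{2N}\|A-\tilde A_r\|_{\rm F}/h\le\Lambda^{-9}$.
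4. The conclusion of Proposition A.4 holds for every starting point $A_0^{h'}$ with $h'\in\mathcal H$. Conditioning on $\xi$ shows that this fails with probability at most $\Lambda e^{-t}$.

All four events hold except with probability $\Lambda^{-7}$. When they do, the inequality $\|A-\tilde A_r\|_{\rm F}\ge\tau$ and events 1–2 place $h$ in $\mathcal H$. By event 3, the algorithm starts from $A_0^h$. Event 4 then gives
$$
\Delta_r\le\frac{(1+\delta/16)\tau^2}{1-\kappa-\delta/4}+\Lambda^{-30}\Lambda^{28}\tau^2 .
$$
On the exceptional event, use $\Delta_r\le\|A-\tilde A_r\|_{\rm F}^2$. By Cauchy–Schwarz and Lemma A.5, that event contributes at most $\Lambda^2\Lambda^{-7/2}\tau^2$ to the expectation. Each of the two remainder terms is at most $\delta\tau^2/16$, which proves (A.12).

The candidates are independent of $J$. Apply Lemma A.6 to the candidates of rank $r$, and use (A.11), to obtain (a). Apply it to all the candidates, and use $\mathbb E\min_r\Delta_r\le\min_r\mathbb E\Delta_r$, to obtain (b). ∎

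## Appendix B. Analysis of the Lower Bounds

The hard inputs have $r$ very large singular values, as in [EW26]. Near such a matrix, the problem reduces to Gaussian linear estimation.

Revealing more measurements can only help the reconstruction. We may therefore assume that $\mathcal L$ has rank $d$ in part (a), and that $\Omega,\Psi$ have full rank in part (c).

### B.1. Reduction to a Tangent Space

Let $U\in\mathbb F^{m\times r}$ and $V\in\mathbb F^{n\times r}$ have orthonormal columns. Define the orthogonal projector
$$
\mathcal P(B)=(I-UU^*)B(I-VV^*),
$$
which has rank $N-D$. Let $\mathcal K$ be an isometry onto $\ker\mathcal L$. We interpret the trace of the inverse of a singular positive-semidefinite matrix as $+\infty$.

**Lemma B.1.** *Under (1.1), for every fixed $U$ and $V$,*
$$
F\cdot(N-D)\ge\mathbb E\operatorname{tr}\big[(\mathcal K^*\mathcal P\mathcal K)^{-1}\big].
$$

*Proof.* Take $A=bUV^*+W$, where $W$ is independent of $\mathcal L$ and is centered Gaussian with covariance $\Sigma=\mathcal P+a(I-\mathcal P)$. Given $\mathcal L$ and $\mathcal L(A)$, the covariance of $A$ is $\mathcal K(\mathcal K^*\Sigma^{-1}\mathcal K)^{-1}\mathcal K^*$. No estimator has smaller mean squared error than the conditional mean, so
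$$
F\cdot\mathbb E\,\tau_{r+1}^2(A)\ge\mathbb E\operatorname{tr}\big[(\mathcal K^*\Sigma^{-1}\mathcal K)^{-1}\big].
$$
Write $W$ in blocks adapted to $U$ and $V$. For large $b$, replacing the block $W_{22}$ of $A$ by $W_{21}(bI+W_{11})^{-1}W_{12}$ produces a rank-$r$ matrix. Hence $\limsup_{b\to\infty}\tau_{r+1}^2(A)\le\|W_{22}\|_{\rm F}^2$.

Since $\tau_{r+1}^2(A)\le\|W\|_{\rm F}^2$ for all $b$, the reverse Fatou lemma gives $\limsup_{b\to\infty}\mathbb E\tau_{r+1}^2(A)\le N-D$. Finally, let $a\to\infty$ and use monotone convergence. ∎

### B.2. Proof of Theorem 5.1

Average Lemma B.1 over uniformly random $U$ and $V$, independent of each other and of $\mathcal L$.

*Part (a).* We have $\mathbb E(I-\mathcal P)=(D/N)I$. The matrix $\mathcal K^*(I-\mathcal P)\mathcal K$ has at most $D$ nonzero eigenvalues. List them as $\lambda_1,\dots,\lambda_D\in[0,1]$, padding with zeros. Their expected average is $1-\theta$. By Jensen's inequality,
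$$
\mathbb E\operatorname{tr}\big[(\mathcal K^*\mathcal P\mathcal K)^{-1}\big]=N-d+\mathbb E\sum_{i\le D}\frac{\lambda_i}{1-\lambda_i}\ge N-d+D\,\frac{1-\theta}\theta=(N-d)\Big(1+\frac Dd\Big).
$$
Divide by $N-D\le N$.

*An identity for parts (b) and (c).* Let $P$ be an orthogonal projector on $\mathbb F^a$ with kernel of dimension $j\ge1$. Let $Q$ be an isometry onto a subspace of codimension $b<a$. If one of these is fixed and the other is uniformly random, then
$$
\mathbb E\operatorname{tr}\big[(Q^*PQ)^{-1}\big]=(a-b)(1+f(j,b)). \tag{B.1}
$$
Indeed, by invariance we may let $P$ delete the first $j$ coordinates and take $Q=S(S^*S)^{-1/2}$, with $S\in\mathbb F^{a\times(a-b)}$ standard normal. Let $S_1$ contain the first $j$ rows of $S$ and $S_2$ the rest. The trace equals $a-b+\operatorname{tr}[(S_2^*S_2)^{-1}S_1^*S_1]$.

Now $\mathbb ES_1^*S_1=jI$. The inverse Wishart formula gives $\mathbb E\operatorname{tr}[(S_2^*S_2)^{-1}]=(a-b)/(b-j-\alpha)$ when $b>j+\alpha$, and the expectation is infinite otherwise. This proves (B.1).

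*Part (b).* The kernel of a Gaussian map is uniformly random. Apply (B.1) with $(a,b,j)=(N,d,D)$.

*Part (c).* Let $Q_1$ and $Q_2$ be isometries onto $\ker\Psi$ and $\ker\Omega^*$. The kernel of the sketch consists of the matrices $Q_1BQ_2^*$, and $\mathcal K^*\mathcal P\mathcal K$ acts by
$$
B\longmapsto\big[Q_1^*(I-UU^*)Q_1\big]\,B\,\big[Q_2^*(I-VV^*)Q_2\big].
$$
The trace of its inverse is a product of two traces, which are independent given $(\Omega,\Psi)$. By (B.1), its expectation is
$$
(m-\ell)(n-k)(1+f(r,\ell))(1+f(r,k)).
$$
To conclude, note that $(m-\ell)(n-k)\ge N-d$. ∎

## References

- [BGN12] F. Benaych-Georges and R. R. Nadakuditi, The singular values and vectors of low rank perturbations of large rectangular random matrices, *J. Multivariate Anal.*, 2012.
- [BM11] M. Bayati and A. Montanari, The dynamics of message passing on dense graphs, with applications to compressed sensing, *IEEE Trans. Inform. Theory*, 2011.
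- [BMN20] R. Berthier, A. Montanari, and P.-M. Nguyen, State evolution for approximate message passing with non-separable functions, *Inf. Inference*, 2020.
- [Bol14] E. Bolthausen, An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model, *Comm. Math. Phys.*, 2014.
- [BWZ16] C. Boutsidis, D. P. Woodruff, and P. Zhong, Optimal principal component analysis in distributed and streaming models, *STOC*, 2016.
- [CP11] E. J. Candès and Y. Plan, Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements, *IEEE Trans. Inform. Theory*, 2011.
- [CW09] K. L. Clarkson and D. P. Woodruff, Numerical linear algebra in the streaming model, *STOC*, 2009.
- [DGM13] D. L. Donoho, M. Gavish, and A. Montanari, The phase transition of matrix recovery from Gaussian measurements matches the minimax MSE of matrix denoising, *PNAS*, 2013.
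- [DMM11] D. L. Donoho, A. Maleki, and A. Montanari, The noise-sensitivity phase transition in compressed sensing, *IEEE Trans. Inform. Theory*, 2011.
- [DS01] K. R. Davidson and S. J. Szarek, Local operator theory, random matrices and Banach spaces, in *Handbook of the Geometry of Banach Spaces I*, 2001.
- [EM72] B. Efron and C. Morris, Empirical Bayes on vector observations: An extension of Stein's method, *Biometrika*, 1972.
- [EW26] E. N. Epperly and R. J. Webber, Sharp analysis of sketched least squares and randomized low-rank approximation, arXiv:2605.19096, 2026.
- [GD17] M. Gavish and D. L. Donoho, Optimal shrinkage of singular values, *IEEE Trans. Inform. Theory*, 2017.
- [HMT11] N. Halko, P.-G. Martinsson, and J. A. Tropp, Finding structure with randomness, *SIAM Rev.*, 2011.
- [HT03] U. Haagerup and S. Thorbjørnsen, Random matrices with complex Gaussian entries, *Expo. Math.*, 2003.
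- [Led01] M. Ledoux, *The Concentration of Measure Phenomenon*, AMS, 2001.
- [LW22] G. Li and Y. Wei, A non-asymptotic framework for approximate message passing in spiked models, arXiv:2208.03313, 2022.
- [PR93] R. Pollack and M.-F. Roy, On the number of cells defined by a set of polynomials, *C. R. Acad. Sci. Paris*, 1993.
- [RFP10] B. Recht, M. Fazel, and P. A. Parrilo, Guaranteed minimum-rank solutions of linear matrix equations via nuclear norm minimization, *SIAM Rev.*, 2010.
- [RG18] E. Romanov and M. Gavish, Near-optimal matrix recovery from random linear measurements, *PNAS*, 2018.
- [RSB15] E. Riegler, D. Stotz, and H. Bölcskei, Information-theoretic limits of matrix completion, *ISIT*, 2015.
- [SAJ04] N. Srebro, N. Alon, and T. Jaakkola, Generalization error bounds for collaborative prediction with low-rank matrices, *NIPS*, 2004.
- [SZ99] M. Saks and S. Zhou, $\mathrm{BP_HSPACE}(S)\subseteq\mathrm{DSPACE}(S^{3/2})$, *J. Comput. System Sci.*, 1999.
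- [TYUC17] J. A. Tropp, A. Yurtsever, M. Udell, and V. Cevher, Practical sketching algorithms for low-rank matrix approximation, *SIAM J. Matrix Anal. Appl.*, 2017; arXiv:1609.00048.
- [Ver18] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.
- [War68] H. E. Warren, Lower bounds for approximation by nonlinear manifolds, *Trans. Amer. Math. Soc.*, 1968.
- [WLRT08] F. Woolfe, E. Liberty, V. Rokhlin, and M. Tygert, A fast randomized algorithm for the approximation of matrices, *Appl. Comput. Harmon. Anal.*, 2008.
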